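# Fourth-Moment Drift and Coverage Limits of Truncated Sliding-Window Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a rank-$d$ eigendecomposition, truncated after each rank-two sliding-window update, can serve as the center of a Grassmannian uncertainty ball. For i.i.d. samples with a finite sixteenth moment and a spectral gap, we find its limit as the window length $T$ grows. On the time scale $T^2$, the stored eigenvalues stay correct to leading order, but the stored subspace follows a preconditioned gradient flow of a fourth-moment functional. For suitable distributions, this flow makes the covering radius nearly maximal, at arbitrarily high signal-to-noise ratio and for any $d$ below the ambient dimension. In a planar example with small radii, it also pulls the output of the GeRoST tracker a fixed angle away from the target. For arbitrary streams with signal level at least $\sigma$ and noise at most $\varepsilon\sigma$ in every window, with $\varepsilon$ small, a radius of $4\varepsilon/3$ suffices until the incoming energy reaches order $\sigma^2/\varepsilon^2$. For fixed target dimension and long windows, this horizon is optimal up to a constant.

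## I. INTRODUCTION

A sliding-window tracker estimates a subspace from the latest $T$ samples of a stream. GREAT [2] does so by gradient descent on the window reconstruction loss. GeRoST, due to Bharadwaj et al. [1], adds a worst-case loss over a ball centered at the dominant $d$-dimensional subspace of the window. They prove that the ball covers the target once its radius reaches the noise-to-signal ratio. That guarantee concerns the exact center. Their algorithm instead maintains a truncated eigendecomposition by rank-two updates, and they note that the two centers may differ.

Updating and downdating truncated decompositions is a standard technique [3], [4]. Accuracy bounds are available when columns are appended [5], and truncation is known to miss a new direction that arrives in small increments [6]. Drift and refresh policies are studied in [7]. The continuous-time analogue is dynamical low-rank approximation, which has finite-time error bounds [8], [9]. Other algorithms sketch sliding windows with guarantees [10], [11]. We are not aware of earlier work that determines where the truncated window recursion drifts, or when it can lose a target that it initially holds.

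We make three contributions. First, we derive the limiting dynamics of the computed center for i.i.d. data with a spectral gap and sufficient moments. Second, we use this limit to show that the coverage bound of [1] can fail completely for the computed center, even with a fixed target and stationary data. Third, we extend that bound to the computed center up to an explicit horizon, and show that its order cannot be improved for fixed target dimension and long windows.

The averaging argument follows the ODE method with a corrected state variable [12]. Noise-induced drift along a manifold is known in other settings [13]. The deterministic example uses the commutator motion of geometric control, through an integral formula of the type in [14].

Section II collects the geometry of truncation, and Section III states the problem. Section IV presents the limit theorem and the coverage horizon. Section V applies the limit theorem to two examples. All proofs are in the Appendix.

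## II. PRELIMINARIES

### A. Notation

For symmetric $A$, the eigenvalues are $\mu_1(A)\ge\dots\ge\mu_n(A)$, and the columns of $V_d(A)$ are orthonormal eigenvectors for the first $d$ of them. Ties are broken arbitrarily. We write $A^+$ for the pseudoinverse and $\sigma_i(\cdot)$ for singular values. The set of $k$-dimensional subspaces of $\mathbb R^n$ is $\mathrm{Gr}(k,n)$. For a subspace $\mathcal U$ with orthonormal basis $U$, put $P_{\mathcal U}=UU^\top$ and $P_{\mathcal U}^\perp=I-UU^\top$. For subspaces of equal dimension, the chordal distance is $d_c(\mathcal U,\mathcal V)=\|P_{\mathcal V}^\perp U\|_F$.

### B. Geometry of Truncation

Let $\Pi(A)=V_d(A)V_d(A)^\top A$, and let $\mathcal M$ be the manifold of positive semidefinite matrices of rank $d$. On the open set where $\mu_d>\max\{\mu_{d+1},0\}$, the map $\Pi$ is smooth with values in $\mathcal M$.

In an eigenbasis of $A$, the derivative $D\Pi(A)[y]$ keeps the entries $y_{ij}$ with $i,j\le d$ and deletes those with $i,j>d$. For $i\le d<j$, it multiplies $y_{ij}=y_{ji}$ by $\mu_i/(\mu_i-\mu_j)$ [15, Sec. V.3]. Hence, if $x\in\mathcal M$ has kernel projector $Q$ and $\nu=Q\nu Q$, then

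$$
D\Pi(x)[y]=y-QyQ,\qquad D^2\Pi(x)[\nu,y]=\nu yx^++x^+y\nu. \tag{1}
$$

The second expression is the Weingarten map of $\mathcal M$. See [9] for its rectangular counterpart.

## III. PROBLEM STATEMENT

Let $1\le k\le d\le n-1$ and $T\ge d$. For $t\ge0$, set $W_t=[w_{t-T+1}\ \cdots\ w_t]$ and $C_t=W_tW_t^\top$. The target is $\mathcal U_t\in\mathrm{Gr}(k,n)$, and the exact center is $\widehat{\mathcal W}_t=\operatorname{span}V_d(C_t)$.

A chordal ball in $\mathrm{Gr}(d,n)$ *covers* the target if one of its elements contains $\mathcal U_t$. By [1, Sec. IV-B], the least covering radius about a center $\mathcal W$ is $\|P_{\mathcal W}^\perp U_t\|_F$, and, if $\sigma_k(W_t)>0$,

$$
\|P^\perp_{\widehat{\mathcal W}_t}U_t\|_F\le \|P_{\mathcal U_t}^\perp W_t\|_F/\sigma_k(W_t). \tag{2}
$$

We formalize the truncated update described in [1, Sec. IV-A] as

$$
X_0=\Pi(C_0),\qquad X_t=\Pi\big(X_{t-1}+w_tw_t^\top-w_{t-T}w_{t-T}^\top\big). \tag{3}
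$$

The computed center $\widetilde{\mathcal W}_t$ is the span of the $d$ retained eigenvectors. We ask how far (2) extends to its covering radius

$$
\tilde r_t:=\|P^\perp_{\widetilde{\mathcal W}_t}U_t\|_F,
$$

which is always at most $\sqrt{\min\{k,n-d\}}$.

**Remark 1 (Scope).** All computations are exact, so the effects below are unrelated to rounding. Recursion (3) subtracts the original outgoing sample. Schemes that delete a stored low-rank approximation of that sample are different recursions and are not analyzed here.

## IV. TRUNCATED SUBSPACE TRACKING

### A. Drift on stationary data

Suppose the samples are independent copies of a random vector $w$. Put $\Sigma=\mathbb E\,ww^\top$ and $\zeta=ww^\top-\Sigma$. For $V\in\mathbb R^{n\times d}$ with orthonormal columns and $Q=I-VV^\top$, define

$$
\Phi(V):=\mathbb E\|Q\zeta Q\|_F^2=\mathbb E\|Qw\|^4-\|Q\Sigma Q\|_F^2 .
$$

PCA minimizes the trace of the mean of $Qww^\top Q$, whereas $\Phi$ is the variance of this matrix. Its Riemannian gradient is $\operatorname{grad}\Phi(V)=-4Q\,\mathbb E[\zeta Q\zeta]V$.

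**Theorem 1 (Fourth-moment flow).** *Fix $n$, $d$ and the law of $w$, with $\mathbb E\|w\|^{16}<\infty$ and $\mu_d(\Sigma)>\mu_{d+1}(\Sigma)$. Let $\Lambda=\operatorname{diag}(\mu_1(\Sigma),\dots,\mu_d(\Sigma))$, and let $V(\tau)$ solve*

$$
\dot V=-\tfrac14\operatorname{grad}\Phi(V)\,\Lambda^{-2},\qquad V(0)=V_d(\Sigma). \tag{4}
$$

*For every $S>0$, as $T\to\infty$,*

$$
\max_{0\le t\le ST^2}\big\|X_t/T-V(t/T^2)\,\Lambda\,V(t/T^2)^\top\big\|_F\to0
$$

*and $\max_{0\le t\le ST^2}\|C_t/T-\Sigma\|_F\to0$, both in probability.*

Thus the exact center stays at the principal subspace, while the computed center follows (4). The limiting eigenvalues are constant, so they give no warning of the drift.

Let $Q_0=I-V(0)V(0)^\top$. Since $Q_0\Sigma V(0)=0$, the solution of (4) is stationary if and only if

$$
\mathbb E\big[\|Q_0w\|^2\,Q_0w\,w^\top V(0)\big]=0. \tag{5}
$$

Condition (5) holds when the law of $w$ is invariant under the reflection $I-2Q_0$. In particular, centered Gaussian data show no drift on this time scale. If (5) fails, the two centers separate after order $T^2$ samples, and not after $o(T^2)$ samples.

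### B. Coverage by the computed center

We now drop the statistical assumptions and allow the target to move. Suppose that, for some $\sigma,\varepsilon>0$,

$$
\sigma_k(W_s)\ge\sigma,\qquad \|P_{\mathcal U_s}^\perp W_s\|_F\le\varepsilon\sigma\qquad(0\le s\le t). \tag{6}
$$

By (2), radius $\varepsilon$ suffices for the exact center. We measure elapsed time by the normalized incoming energy

$$
H_t:=1+\sigma^{-2}\sum_{s=1}^t\|w_s\|^2 .
$$

**Theorem 2 (Coverage horizon).** *If (6) holds and $H_t\le(42\varepsilon)^{-2}$, then*

$$
\tilde r_t\le\varepsilon+14\varepsilon^2\sqrt{H_t}\le\tfrac43\varepsilon .
$$

The constants do not depend on $n,k,d,T$, or on the conditioning of the windows. The next result shows that the exponent in the horizon is optimal.

**Theorem 3 (Loss of coverage).** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon<1$, $1\le k\le d<n$ and $T\ge c(\varepsilon^{-3}+d\varepsilon^{-2})$. There is a stream with a fixed target that satisfies (6) at all times with $\sigma=1$, and a time $t\le cT\varepsilon^{-2}$, such that*

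$$
H_t\le ck\varepsilon^{-2}\qquad\text{and}\qquad\tilde r_t\ge1-\varepsilon .
$$

For fixed $k$ and long windows, the worst-case radius therefore passes from $4\varepsilon/3$ to nearly one within a constant factor in $H_t$. No choice of $d<n$ changes the order of this horizon.

**Remark 2 (Restarts).** Suppose that (6) always holds with known $\sigma$ and $\varepsilon\le1/42$. Recompute $X_t=\Pi(C_t)$ and reset $H_t$ to one whenever $H_t$ exceeds $(42\varepsilon)^{-2}$. By Theorem 2, radius $4\varepsilon/3$ then gives coverage at all times.

## V. EXAMPLES

### A. Case 1: A background with a rare foreground object

Let $k=d=1$. For orthonormal $u,f$ and an amplitude $\ell>0$, consider

$$
w_t=u+\chi_t\,\ell f,\qquad \chi_t\ \text{i.i.d. Bernoulli}(p). \tag{7}
$$

The target is the background $\operatorname{span}(u)$. For fixed $\ell$, the principal line makes an angle $O(p)$ with it as $p\to0$.

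**Corollary 1 (Half-intensity ghost).** *For every $p\in(0,1)$, the line spanned by the solution of (4) converges to $\operatorname{span}(u+\tfrac12\ell f)$ as $\tau\to\infty$.*

However rare the object is, the limiting center contains it at half intensity.

This error reaches the output of GeRoST. For $k=d=1$, an inner iteration of [1, Alg. 1] with its adaptive stepsize acts on the current line $\mathcal Y$ as follows. Let $\mathcal W(\lambda)$ be the leading eigenline of $\lambda P_{\widetilde{\mathcal W}_t}-P_{\mathcal Y}$, and let $\rho_t$ be the radius.

- If $d_c(\mathcal W(2+10^{-6}),\widetilde{\mathcal W}_t)\le\rho_t$, it takes a geodesic gradient step on $\|P_{\mathcal Y}^\perp W_t\|_F^2$ with stepsize $1/\max\{4\mu_1(X_t),10^{-8}\}$.
- Otherwise it selects some $\lambda>2$ and takes such a step on $\|P_{\mathcal Y}^\perp P_{\mathcal W(\lambda)}\|_F^2$, with $\mathcal W(\lambda)$ held fixed and a stepsize in $[1/40404,1/4]$.

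**Corollary 2 (Error of the tracker).** *In (7), take $n=2$, $\ell=2$ and $0<p<1/8$. Start the above algorithm at the target, with at least one inner iteration per sample and any radii $\rho_t\le1/50$. There is $S_0$ such that, for each $S>S_0$, the following hold with probability tending to one as $T\to\infty$.*

1. *With recursion (3), the estimate makes an angle of at least $0.2$ radians with the target for all $S_0T^2\le t\le ST^2$.*
2. *With $X_t$ replaced by $\Pi(C_t)$, this angle is at most $4p$ for all $t\le ST^2$.*

Convergence of the switched iteration is left open in [1]. With the center (3) and such radii, there is no error bound that is uniform in $t$ and $T$ and vanishes with the noise-to-signal ratio. We do not claim that this mechanism explains the ghosting in the video experiment of [1], where GREAT also shows ghosting.

### B. Case 2: Nearly maximal covering radius

Rare outliers of larger amplitude defeat every choice of $d<n$.

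**Corollary 3 (Complete loss on i.i.d. data).** *Let $1\le k\le d<n$ and $\varepsilon>0$. There are a fixed target $\mathcal U$, a finitely supported law of $w$, and a number $S_0$ with the following property. For each $S>S_0$, with probability tending to one as $T\to\infty$,*

$$
\begin{aligned}
\|P_{\mathcal U}^\perp W_t\|_F&\le\varepsilon\,\sigma_k(W_t)&&\text{for all }0\le t\le ST^2,\\
\tilde r_t&\ge\sqrt{\min\{k,n-d\}}-\varepsilon&&\text{for all }S_0T^2\le t\le ST^2 .
\end{aligned}
$$

When $n\ge d+k$, the computed center becomes nearly orthogonal to the entire target, although radius $\varepsilon$ suffices for the exact center throughout.

## VI. CONCLUSION

Under the assumptions of Theorem 1, repeated truncation turns sliding-window PCA into a descent method for a fourth-moment functional. The coverage bound of [1] survives truncation up to normalized incoming energy of order $\varepsilon^{-2}$, and for long windows it can fail by order $k\varepsilon^{-2}$. It remains open to close the factor $k$, to find the horizon for short windows, and to treat the dependent samples that arise in system identification.

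## APPENDIX

### Proof of Theorem 1

Write $|\cdot|$ for the Frobenius norm. Constants may depend on $n,d,S$ and the law of $w$, but not on $T$. Put $h=1/T$, $\zeta_t=w_tw_t^\top-\Sigma$, and

$$
x_t=hX_t,\qquad y_t=hC_t-\Sigma=h\!\!\sum_{i=t-T+1}^t\!\!\zeta_i,\qquad\delta_t=y_t-y_{t-1}=h(\zeta_t-\zeta_{t-T}).
$$

Then $x_t=\Pi(x_{t-1}+\delta_t)$. Since $\zeta\in L^8$, the Marcinkiewicz–Zygmund inequality gives

$$
\|y_t\|_{L^8}=O(h^{1/2}),\qquad\|\delta_t\|_{L^8}=O(h). \tag{8}
$$

Markov's inequality and a union bound give $\max_{t\le ST^2}|y_t|\to0$ in probability. This is the assertion about $C_t$.

*Step 1: a slow variable.* Define $q_t=\Pi(x_t-y_t)$. Let $\mathcal K\subset\mathcal M$ be the compact set of matrices $V\Lambda V^\top$ with $V^\top V=I$. For $q\in\mathcal M$ near $\mathcal K$ and small $y$, the implicit function theorem gives a smooth, locally unique solution $x=\Gamma(q,y)\in\mathcal M$ of $\Pi(x-y)=q$, with $\Gamma(q,0)=q$. In this region,

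$$
q_t=q_{t-1}+G(q_{t-1},y_t,\delta_t),\qquad G(q,y,\delta):=\Pi\big(\Pi(\Gamma(q,y-\delta)+\delta)-y\big)-q. \tag{9}
$$

The definition of $\Gamma$ implies $G(q,y,0)=G(q,0,\delta)=0$.

To find the mixed derivative, put $x=\Gamma(q,y)$ and $x'=\Gamma(q,y-\delta)$, and let $Q_x$ be the kernel projector of $x$. We have $q=\Pi(x'+\delta-y)$. By (1), $\Pi(x'+\delta)=x'+\delta-Q_x\delta Q_x+O(|\delta|^2)$. Hence

$$
\partial_\delta G(q,y,0)[\delta]=-D\Pi(x-y)[Q_x\delta Q_x].
$$

Since $D\Pi(x)[Q_x\delta Q_x]=0$, the second formula in (1) shows that $\partial_y\partial_\delta G(q,0,0)$ is the bilinear map

$$
B_q[y,\delta]=Q_q\delta Q_q\,y\,q^++q^+y\,Q_q\delta Q_q. \tag{10}
$$

*Step 2: localization.* Extend $G$ off $\mathcal M$ by replacing $q$ with $\Pi(q)$. Multiply it by a smooth compactly supported cutoff equal to one near $\mathcal K\times\{(0,0)\}$. The new map, still denoted $G$, is globally defined and vanishes when $y=0$ or $\delta=0$. Therefore

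$$
G(q,y,\delta)=\int_0^1\!\!\int_0^1\partial_y\partial_\delta G(q,ay,b\delta)[y,\delta]\,da\,db .
$$

Expanding the integrand gives, for all arguments, $|G(q,y,\delta)|=O(|y||\delta|)$ and

$$
G(q',y,\delta)=B_q[y,\delta]+B'_q[y,y,\delta]+O\big((|q'-q|+|y|^2+|\delta|)\,|y||\delta|\big). \tag{11}
$$

The multilinear maps $B_q$ and $B_q'$ are bounded and Lipschitz in $q$, and (10) holds on $\mathcal K$.

Until the last step, let $q_t$ denote the solution of (9) with this modified $G$. Keep the original $q_0$ when $y_0$ lies in a small fixed neighborhood of zero, and set $q_0=\Pi(\Sigma)$ otherwise. The spectral gap gives $|q_0-\Pi(\Sigma)|=O(|y_0|)$. By (8),

$$
\|q_t-q_{t-1}\|_{L^4}=O(h^{3/2}). \tag{12}
$$

*Step 3: motion during one window.* Let $\mathcal F_t$ be generated by the samples up to time $t$. For $j\ge1$, put $I_j=\{jT+1,\dots,(j+1)T\}$ and $z_j=q_{(j-1)T}$. The pairs $(y_t,\delta_t)$ with $t\in I_j$ are jointly independent of $\mathcal F_{(j-1)T}$.

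For $t\in I_j$, (12) gives $\|q_{t-1}-z_j\|_{L^4}=O(h^{1/2})$. By (8), (11) and Hölder's inequality,

$$
q_t-q_{t-1}=B_{z_j}[y_t,\delta_t]+O_{L^2}(h^2).
$$

Any partial sum of the leading terms over $I_j$ has the form $h^2\sum_{a,b}c_{ab}B_{z_j}[\zeta_a,\zeta_b]$, where $a,b$ range over $2T$ indices. Each $\zeta_b$ occurs in just one $\delta_t$ with $t\in I_j$, so $c_{ab}\in\{0,\pm1\}$.

The diagonal terms of $\sum_{a,b}$ have total $L^2$ norm $O(T)$. Given $z_j$, off-diagonal terms with different unordered pairs $\{a,b\}$ are orthogonal, so their sum also has norm $O(T)$. Thus

$$
\|q_t-q_{jT}\|_{L^2}=O(h)\qquad(t\in I_j,\ j\ge1). \tag{13}
$$

*Step 4: the mean drift.* For $j\ge2$ and $t\in I_j$, (13) gives $\|q_{t-1}-z_j\|_{L^2}=O(h)$. The remainder in (11), with $q'=q_{t-1}$ and $q=z_j$, is therefore $O_{L^1}(h^{5/2})$.

The sum defining $y_t$ contains $\zeta_t$ but not $\zeta_{t-T}$. For fixed $q$, independence and centering give

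$$
\mathbb E B_q[y_t,\delta_t]=h^2\bar B(q),\qquad\mathbb E B'_q[y_t,y_t,\delta_t]=h^3\,\mathbb E B'_q[\zeta,\zeta,\zeta],
$$

where $\bar B(q):=\mathbb EB_q[\zeta,\zeta]$. Setting $D_j=q_{(j+1)T}-q_{jT}$, we obtain

$$
\mathbb E[D_j\mid\mathcal F_{(j-1)T}]=h\bar B(z_j)+O_{L^1}(h^{3/2}).
$$

*Step 5: the limit.* The variables $D_j-\mathbb E[D_j\mid\mathcal F_{(j-1)T}]$ form one martingale difference sequence for even $j$ and another for odd $j$. Each has $L^2$ norm $O(h)$. By Doob's inequality, their largest partial sum over $O(T)$ blocks is $O_{L^2}(h^{1/2})$.

The first two blocks contribute $O_{L^1}(h^{1/2})$ by (12). Replacing $h\bar B(z_j)$ with $h\bar B(q_{jT})$ costs $O_{L^1}(h^2)$ per block. Hence

$$
\mathbb E\max_{J\le ST+1}\Big|q_{JT}-\Pi(\Sigma)-h\sum_{j<J}\bar B(q_{jT})\Big|=O(h^{1/2}).
$$

The field $\bar B$ is bounded and Lipschitz. Gronwall's inequality gives $\max_J|q_{JT}-q(Jh)|\to0$ in probability, where $\dot q=\bar B(q)$ and $q(0)=\Pi(\Sigma)$. By (12), the path length within one block is $O_{L^4}(h^{1/2})$, so its maximum over $O(T)$ blocks is $O_{L^4}(h^{1/4})$. Convergence therefore holds uniformly over $t\le ST^2$.

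Equation (4) preserves $V^\top V=I$ and has a global solution. By (10), $V\Lambda V^\top$ solves $\dot q=\bar B(q)$. Thus $q(\tau)=V(\tau)\Lambda V(\tau)^\top\in\mathcal K$.

With probability tending to one, all $q_t$ stay close to $\mathcal K$ and all $y_t$ stay small, so the cutoff is inactive. On this event, induction and local uniqueness of $\Gamma$ identify $q_t$ with the original slow variable and give $x_t=\Gamma(q_t,y_t)=q_t+O(|y_t|)$. ∎

### Proof of Theorem 2

Scale so that $\sigma=1$. Let $Q_s=P^\perp_{\widetilde{\mathcal W}_s}$ and $E_s=X_s-C_s$. By (6), $\sum_{i>k}\mu_i(C_s)\le\varepsilon^2$. In particular, $\|E_0\|_F\le\varepsilon^2$.

Since $Q_sC_s=-Q_sE_s$, the leading eigenvectors $v_i$ of $C_s$ satisfy $\sum_{i\le k}\mu_i(C_s)^2\|Q_sv_i\|^2\le\|E_s\|_F^2$. Here $\mu_i(C_s)\ge1$. Using also (2) with $d=k$, we get

$$
\tilde r_s\le\varepsilon+\|E_s\|_F,\qquad R_s^2:=\|Q_sW_s\|_F^2\le\varepsilon^2+\|E_s\|_F^2. \tag{14}
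$$

The matrix truncated at time $s\ge1$ is $A_s=E_{s-1}+C_s$. Its discarded part is $N_s=Q_sA_sQ_s$, and $E_s=E_{s-1}-N_s$. The Hoffman–Wielandt inequality gives $\|N_s\|_F\le\|A_s-\Pi(C_s)\|_F$, so

$$
\|E_s\|_F\le2\|E_{s-1}\|_F+\varepsilon^2. \tag{15}
$$

Because $\langle X_s,N_s\rangle=0$,

$$
\begin{aligned}
\|E_s\|_F^2-\|E_{s-1}\|_F^2&=2\langle Q_sC_sQ_s,N_s\rangle-\|N_s\|_F^2\\
&\le\min\big\{R_s^4,\ 2R_s^2\|Q_{s-1}w_s\|^2\big\}.
\end{aligned}\tag{16}
$$

The first bound follows by completing the square. For the second, the Courant–Fischer theorem on the range of $Q_{s-1}$ gives $\mu_{d+1}(A_s)\le\|Q_{s-1}w_s\|^2$.

We prove by induction on $m\le t$ that $\|E_m\|_F\le14\varepsilon^2\sqrt{H_m}$, a quantity at most $\varepsilon/3$. The case $m=0$ was noted above. Assume the claim below $m$. By (14) and (15), $R_s^2\le2\varepsilon^2$ for all $s\le m$.

Partition $\{1,\dots,m\}$ greedily into maximal intervals of energy $\sum\|w_s\|^2\le1/2$ and singletons of larger energy. Any two consecutive intervals have total energy above $1/2$. There are therefore at most $4(H_m-1)+1$ intervals. By (16), a singleton increases $\|E\|_F^2$ by at most $4\varepsilon^4$.

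Consider an interval $\{a+1,\dots,b\}$ of energy at most $1/2$. Its length is less than $T$, since each window has energy at least one. Write $W_b=[Z\ F]$ with $F=[w_{a+1}\ \cdots\ w_b]$, and let $V=V_k(C_b)$. Then $V^\top ZZ^\top V\succeq I/2$, and $Z$ is a submatrix of $W_s$ for all $a\le s\le b$. For these $s$,

$$
\frac{\|Q_sV\|_F}{\sqrt2}\le\|Q_sVV^\top Z\|_F\le\|Q_sZ\|_F+\|(I-VV^\top)Z\|_F\le(\sqrt2+1)\varepsilon .
$$

Split each column of $F$ along $\operatorname{span}V$ and its complement. Since $\|F\|_F\le1/\sqrt2$ and $\|(I-VV^\top)F\|_F\le\varepsilon$,

$$
\sum_{s=a+1}^b\|Q_{s-1}w_s\|^2\le(2+\sqrt2)^2\varepsilon^2\le12\varepsilon^2 .
$$

By (16), this interval increases $\|E\|_F^2$ by at most $48\varepsilon^4$. Summing over the intervals,

$$
\|E_m\|_F^2\le\varepsilon^4+48\varepsilon^4(4H_m-3)\le196\,\varepsilon^4H_m .
$$

This completes the induction, and (14) gives the theorem. ∎

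### Proof of Theorem 3

Let $\alpha\in(0,1/6)$ be a sufficiently small absolute constant. All $O(\cdot)$ constants below are absolute and independent of $\alpha$. Put

$$
\kappa=\alpha\varepsilon,\qquad\beta=\alpha\kappa,\qquad N=\lceil\beta^{-3}+4d\varepsilon^{-2}\rceil .
$$

For large $c$, we have $T\ge3N+d$. Choose orthonormal vectors $u=u_1,u_2,\dots,u_d,f$, and let $\mathcal U=\operatorname{span}(u_1,\dots,u_k)$.

*The stream.* Regard the window as $T$ slots, rewritten in order during each pass of $T$ samples. Initially, three consecutive groups of $N$ slots hold $u/\sqrt N$. Further slots hold $u_2,\dots,u_k$ and the vectors $\varepsilon u_j/\sqrt{2d}$ for $k<j\le d$. The remaining slots hold zero. Only the following changes are made.

- In the first pass, the second group changes to $(u-\beta f/2)/\sqrt N$ and the third to $(u+4\kappa f)/\sqrt N$.
- In every later pass, the first group toggles between $u/\sqrt N$ and $\sqrt{(1+\alpha)/N}\,u$. The second group toggles between $(u-\beta f/2)/\sqrt N$ and $(u+\beta f/2)/\sqrt N$.

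Every window satisfies $U^\top C_tU\succeq I$ and $\|P_{\mathcal U}^\perp W_t\|_F^2\le17\kappa^2+\varepsilon^2/2\le\varepsilon^2$. Thus (6) holds. Also $\|W_t\|_F^2\le k+4$.

*Reduction to a plane.* Each increment $C_t-C_{t-1}$ is supported on $\operatorname{span}(u,f)$ and has spectral norm below $2/N\le\varepsilon^2/(2d)$. Initially, the block of $X_t$ on this plane is $3uu^\top$. While its eigenvalue remains at least one, (3) retains $u_2,\dots,u_d$ and acts on the plane by rank-one truncation. Write the block as $\lambda vv^\top$, with $v=u\cos\theta+f\sin\theta$. Then $\tilde r_t=|\sin\theta|$.

Let $v_\perp=-u\sin\theta+f\cos\theta$. By (1), for $1\le\lambda\le5$, a small increment $M$ changes $z=(\lambda,\theta)$ by

$$
\big(v^\top Mv,\ v_\perp^\top Mv/\lambda\big)+O(\|M\|_F^2). \tag{17}
$$

The first pass starts at $(3,0)$, and the norms of its increments sum to $O(\kappa)$. It therefore ends at $\lambda=3+O(\kappa)$ and $\theta=(4\kappa-\beta/2)/3+O(\kappa^2)\in[\kappa,2\kappa]$.

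*One cycle.* The directions $uu^\top$ and $uf^\top+fu^\top$ in (17) give the vector fields

$$
F_1=\Big(\cos^2\theta,\,-\frac{\sin2\theta}{2\lambda}\Big),\qquad F_2=\Big(\sin2\theta,\,\frac{\cos2\theta}{\lambda}\Big).
$$

Direct differentiation yields

$$
[F_1,F_2]:=DF_2\,F_1-DF_1\,F_2=\big(0,\ \lambda^{-2}\sin^2\theta\big).
$$

Let $\phi_i^a$ be the time-$a$ flow of $F_i$. Each subsequent pair of passes consists of $4N$ nontrivial steps with local error $O(N^{-2})$. Up to an error $O(1/N)$, it applies the map $\mathcal L=\phi_2^{-\beta}\phi_1^{-\alpha}\phi_2^\beta\phi_1^\alpha$.

Define $Z^a=(D\phi_1^a)^{-1}(F_2\circ\phi_1^a)$. Then $Z^0=F_2$ and $\partial_aZ^a=(D\phi_1^a)^{-1}([F_1,F_2]\circ\phi_1^a)$. The curve $z_r=\phi_1^{-\alpha}\phi_2^r\phi_1^\alpha(z)$ is an integral curve of $Z^\alpha$. Differentiating $\phi_2^{-r}(z_r)$ in $r$ gives

$$
\mathcal L(z)-z=\int_0^\beta\!\!\int_0^\alpha D\phi_2^{-r}(z_r)\,D\phi_1^a(z_r)^{-1}\,[F_1,F_2](\phi_1^a(z_r))\,da\,dr .
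$$

Suppose $2\le\lambda\le4$ and $\kappa\le\theta\le\pi/2$. Both Jacobian factors are $I+O(\alpha)$. The angular components of $F_1$ and $F_2$ are bounded by $|\theta|$ and $1$, respectively. Hence $\phi_1^a(z_r)$ has first coordinate $\lambda+O(\alpha)$ and angle $\theta+O(\alpha\theta+\beta)=\theta(1+O(\alpha))$. The discrete cycle therefore satisfies

$$
(\Delta\lambda,\Delta\theta)=\alpha\beta\lambda^{-2}\sin^2\theta\,\big((0,1)+O(\alpha)\big).
$$

The discretization error is absorbed because $1/N\le\beta^3\le\alpha^2\beta\theta^2$.

*Iteration.* For small $\alpha$, it follows that

$$
\alpha\beta\theta^2/80\le\Delta\theta\le\alpha\beta\min\{1,\theta\},\qquad|\Delta\lambda|\le\Delta\theta/4 .
$$

The last inequality keeps $\lambda$ in $[2,4]$ at the ends of cycles until $\theta$ crosses $\pi/2$. Each cycle decreases $1/\theta$ by at least $\alpha\beta/160$. Since initially $1/\theta\le1/\kappa$, the crossing occurs within $160\beta^{-2}+1$ cycles. At that time $0\le\theta-\pi/2\le\varepsilon$, so $\tilde r_t\ge1-\varepsilon$. As $\beta=\alpha^2\varepsilon$ and each pass has energy at most $k+4$, the bounds on $t$ and $H_t$ follow. ∎

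### Proof of Corollary 1

Equation (4) preserves the plane $\operatorname{span}(u,f)$. With $v=u\cos\theta+f\sin\theta$ and $v_\perp=-u\sin\theta+f\cos\theta$, it reads

$$
\mu_1(\Sigma)^2\,\dot\theta=\mathbb E\big[(v_\perp^\top\zeta v_\perp)(v_\perp^\top\zeta v)\big]. \tag{18}
$$

In the basis $(u,f)$,

$$
\Sigma=\begin{pmatrix}1&p\ell\\p\ell&p\ell^2\end{pmatrix},\qquad\zeta=(\chi-p)\begin{pmatrix}0&\ell\\\ell&\ell^2\end{pmatrix}. \tag{19}
$$

The leading eigenvalue is simple. Put $z=\tan\theta$. Its initial value is the positive root of $p\ell z^2+(1-p\ell^2)z-p\ell$. This polynomial is negative at $0$ and positive at $\ell$, so the root lies in $(0,\ell)$.

The right side of (18) equals

$$
p(1-p)\,\ell^2\cos^4\theta\;(\ell-2z)(1+\ell z-z^2).
$$

On $[0,\ell]$ it has the sign of $\ell-2z$. Hence $z$ converges monotonically to $\ell/2$. ∎

### Proof of Corollary 2

Let $\theta_t$ and $\psi_t$ be the angles of the computed and exact centers, and let $\vartheta$ be the angle of the current estimate. By (19), the initial angle of the flow satisfies $\tan2\theta(0)=4p/(1-4p)$, so $0<\theta(0)<4p$. By the preceding proof, $\theta(\tau)$ increases to $\pi/4>0.78$.

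Theorem 1 therefore gives $S_1$ such that the following hold for all $t\le ST^2$, with probability tending to one:

- $\theta_t\in[0,\pi/3]$ and $\psi_t\in[0,4p]$;
- $\mu_1(C_t)\le\frac43\mu_1(X_t)$;
- $\theta_t\ge0.78$ whenever $t\ge S_1T^2$.

A window-loss step has the form $\vartheta\mapsto\vartheta+a\sin2(\psi_t-\vartheta)$. The coefficient $a$ is the stepsize times $\mu_1(C_t)-\mu_2(C_t)$, so $0\le a\le1/3$.

For a spectral step, let $\omega$ be the angle of $\mathcal W(\lambda)$. Then $Re^{2i\omega}=\lambda e^{2i\theta_t}-e^{2i\vartheta}$ for some $R\in[\lambda-1,\lambda+1]$. Consequently,

$$
\sin2(\omega-\vartheta)=\frac\lambda R\sin2(\theta_t-\vartheta),\qquad\sin2(\omega-\theta_t)=\frac1R\sin2(\theta_t-\vartheta). \tag{20}
$$

Since $2/3\le\lambda/R\le2$, this step has the form $\vartheta\mapsto\vartheta+a\sin2(\theta_t-\vartheta)$ with $10^{-5}\le a\le1/2$.

For $0<|x|\le\pi/3$, we have $0.8\le(\sin2x)/x\le2$. Each step therefore replaces $\vartheta$ by a convex combination with $\psi_t$ or $\theta_t$, giving the latter a weight in $[0.8a,2a]$. In particular, $\vartheta$ stays in $[0,\pi/3]$. With the exact decomposition, $\theta_t=\psi_t$, and $\vartheta$ stays in $[0,4p]$. This proves the second claim.

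For the first, let $t\ge S_1T^2$. By (20) at $\lambda=2+10^{-6}$, a window-loss step requires $|\sin2(\theta_t-\vartheta)|\le7\rho_t$, and hence $|\theta_t-\vartheta|\le0.18$. Such a step starts at $\vartheta\ge0.6$ and ends at an angle of at least $\vartheta/3\ge0.2$.

A spectral step preserves $\vartheta\ge0.2$. If $\vartheta<0.2$, the step must be spectral, and it increases $\vartheta$ by at least an absolute constant. Thus $\vartheta\ge0.2$ after a bounded number of steps, and this persists until time $ST^2$. Take $S_0=S_1+1$. ∎

### Proof of Corollary 3

Let $m=\min\{k,n-d\}$, and choose $\gamma\in(0,\pi/2)$ with $\sqrt m\,(1-\cos\gamma)<\varepsilon$. Take orthonormal vectors $u_1,\dots,u_d,f_1,\dots,f_m$ and set $\mathcal U=\operatorname{span}(u_1,\dots,u_k)$. For large $\ell$, put $p=\ell^{-5/2}$. Draw $J$ uniformly from $\{1,\dots,d\}$ and an independent $\chi\sim\text{Bernoulli}(p)$, and set

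$$
w=\begin{cases}u_J+\chi\ell f_J,&J\le m,\\u_J,&m<J\le k,\\\sqrt2\,\ell^{-1/4}u_J,&J>k.\end{cases}
$$

The matrix $d\Sigma$ is block diagonal. It has $m$ planar blocks as in (19), each with one eigenvalue at least $1$ and one at most $\ell^{-1/2}$. Its other nonzero blocks are the scalars $1$ and $2\ell^{-1/2}$. Hence $\mu_d(\Sigma)>\mu_{d+1}(\Sigma)$. For large $\ell$,

$$
\operatorname{tr}(P_{\mathcal U}^\perp\Sigma)/\mu_k(\Sigma)\le2d\,\ell^{-1/2}<\varepsilon^2 .
$$

Uniform convergence of $C_t/T$ gives the first assertion.

The matrix $\zeta$ has the same block structure. The solution of (4) thus has columns $u_j\cos\theta+f_j\sin\theta$ for $j\le m$, and $u_j$ for $j>m$. The common angle starts in $(0,\pi/2)$ and obeys (18). The right side of (18) equals

$$
\frac{p(\ell\cos\theta-\sin\theta)^3(\cos\theta+\ell\sin\theta)-(1-p)\sin^3\theta\cos\theta}{d}-(v_\perp^\top\Sigma v_\perp)(v_\perp^\top\Sigma v).
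$$

We have $\mu_1(\Sigma)\le2/d$. For large $\ell$ and $0\le\theta\le\pi/2-\gamma$, this expression is therefore at least

$$
\big(\ell^{-5/2}(\ell\sin\gamma-1)^3-5\big)/d>0 .
$$

At $\theta=\pi/2$, it equals $-p\ell(d-1)/d^2\le0$. So $\theta$ enters $[\pi/2-\gamma,\pi/2]$ by some finite time $S_0$ and stays there. The limiting covering radius is then $\sqrt m\sin\theta>\sqrt m-\varepsilon$, with a uniform margin. Theorem 1 gives the second assertion. ∎
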